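# Sample-Size Conditions for the Convergence of COMPASS on Unbounded Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong and Nelson (2006) proved that COMPASS converges locally with probability 1 on an unbounded subset of $\mathbb Z^d$ when, among other conditions, the probability of a large estimation error at iteration $k$ is $o(k^{-(d+1)})$. We weaken this requirement without changing the algorithm. Assume that the sample means are consistent. Let $q_k$ bound the probability that a given solution outside a fixed finite set appears competitive with the starting solution at some sample size allowed from iteration $k$ on. Under arbitrary dependence across solutions, $q_k=o(k^{-(d-1)})$ suffices on every convex region, and the same condition with an extra logarithm suffices on every region. The condition $q_k=O(k^{-(d-1)})$ does not suffice in any dimension. Under independent simulation, $q_k$ need only fall below an explicit constant, so with i.i.d. observations of bounded variance a new solution needs only a bounded first sample. By contrast, we give a three-dimensional problem with i.i.d. normal replications in which common random numbers cause failure whenever the common sample size is $o(\log k)$.

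*Subject classifications:* simulation: optimization via simulation, common random numbers; programming, stochastic: random search.

## 1. Introduction

Stock levels, buffer sizes and staffing levels are often chosen by comparing simulated systems. When the decision variables are integers, this is called discrete optimization via simulation (DOvS). Natural bounds on the variables are not always available. A search without bounds may follow a sequence of lucky estimates to infinity, and the usual protection is to simulate each new solution more heavily as the search goes on.

COMPASS (Hong and Nelson 2006) is a widely used DOvS algorithm that samples from the Voronoi cell of the current sample best. Its convergence theorem for unbounded regions asks for a great deal of this protection. When only a variance bound is known, each solution visited by iteration $k$ must have more than order $k^{d+1}$ observations.

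In this paper we show how much of this requirement can be removed. We assume consistent sample means, and we measure noise by the probability $q_k$ that a remote solution looks competitive with the starting solution from iteration $k$ on (see (3)).

- With arbitrary dependence across solutions, including common random numbers (CRN), COMPASS converges if $k^{d-1}q_k\to0$. This holds for a class of regions that contains all convex ones. For a general region, $k^{d-1}(\ln k)q_k\to0$ suffices.
- The first of these conditions is sharp. In every dimension, COMPASS can escape to infinity although $k^{d-1}q_k$ stays below an arbitrarily small constant.
- If solutions are simulated independently, then on any region it suffices that $q_k<1/(7m9^d)$ for some $k$. Here $m$ is the number of draws per iteration.
- Independence matters even for i.i.d. normal replications. On one three-dimensional problem, every common sample size that tends to infinity and is $o(\ln k)$ gives convergence under independent simulation but not under CRN.

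We review earlier work in §2. The convergence theorem is stated in §3 and proved in §4. Section 5 contains the two examples of nonconvergence, and §6 concludes.

## 2. Background

Theorem 2 of Hong and Nelson (2006) is the result we improve. It allows dependence across solutions and makes three assumptions.

- **(H1)** Uniformly over solutions, the mean of $r$ observations has error above $\epsilon$ with probability at most $\lambda(r,\epsilon)$, for large $r$ and small $\epsilon$. The function $\lambda$ decreases to 0 in $r$.
- **(H2)** Outside a finite set, the objective exceeds its starting value by at least some $\delta>0$.
- **(H3)** Every solution visited by iteration $k$ has at least $r_k$ observations, where $r_k\uparrow\infty$ and $k^{d+1}\lambda(r_k,\epsilon)\to0$ for small $\epsilon$.

Its proof takes a union bound over all solutions that the search could have reached and over all iterations.

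The closest later work is Hong and Nelson (2007). They give a general framework for almost-sure local convergence, with a rate, and a revised COMPASS that need not keep simulating every visited solution. We take from that framework the plan of reducing convergence to the finiteness of the visited set. Other locally convergent methods include coordinate search (Hong 2005) and R-SPLINE (Wang et al. 2013). Andradóttir (2006) treats global convergence on countably infinite regions. To our knowledge, the guarantees for unbounded regions in this literature impose a diverging minimum sample size on the solutions that may be reported as best. We also know of no earlier proof that a growth condition is necessary for COMPASS.

A second line of research improves performance on finite regions. It includes Industrial Strength COMPASS (Xu et al. 2010), coordinate sampling (Hong et al. 2010) and the adaptive hyperbox algorithm (Xu et al. 2013). Fan et al. (2024) give a survey.

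Our argument tolerates misleading estimates and shows that there are too few of them to sustain an escape. Its starting point is that each new solution is the center of a ball containing no solution from an earlier iteration. Packing arguments of this kind are standard in Delaunay mesh refinement (Ruppert 1995). One of our examples spreads a random lattice path evenly by means of Pólya's urn, a device used by Levin and Peres (2010).

## 3. Convergence for Partially Constrained or Unconstrained DOvS

The problem is
$$\min_{x\in\Theta}g(x),\qquad \Theta=\Phi\cap\mathbb Z^d, \tag{1}$$
where $\Phi\subset\mathbb R^d$ may be unbounded. We write $\|\cdot\|$ for the Euclidean norm. The *neighbors* of $x$ are the feasible points at distance 1 from it. The set $\mathcal M$ of local minimizers consists of the solutions that have no strictly better neighbor.

Each $x\in\Theta$ has a *stream* of observations $G_1(x),G_2(x),\ldots$, and $\bar G(x,r)$ is the average of the first $r$. Unless we say otherwise, the joint distribution of the streams is arbitrary. The algorithm's own random numbers are independent of the streams.

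Let $\mathcal V_k$ be the set of solutions visited through iteration $k$, and let $\mathcal V_\infty=\bigcup_k\mathcal V_k$. A simulation-allocation rule (SAR) uses the information generated so far to set a cumulative sample size $N_k(x)\ge1$ for each $x\in\mathcal V_k$. Put $\bar G_k(x)=\bar G(x,N_k(x))$. The following is Algorithm 2 of Hong and Nelson (2006), with parameters $m\ge1$ and $\Delta_1,\ldots,\Delta_d\ge1$.

**Algorithm (COMPASS).**

*Step 0.* Choose $x_0\in\Theta$ and a compact axis-parallel box $\mathcal B_0$ with $x_0$ in its interior. Set $k=0$, $\mathcal V_0=\{x_0\}$ and $\hat x_0=x_0$. Simulate $x_0$ according to the SAR.

*Step 1.* Draw $x_{k+1,1},\ldots,x_{k+1,m}$ independently and uniformly from
$$\mathcal C_k=\{x\in\Theta\cap\mathcal B_k:\ \|x-\hat x_k\|\le\|x-v\|\text{ for all }v\in\mathcal V_k\}. \tag{2}$$
Add them to $\mathcal V_k$ to form $\mathcal V_{k+1}$, and simulate according to the SAR.

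*Step 2.* Let $\hat x_{k+1}$ minimize $\bar G_{k+1}$ over $\mathcal V_{k+1}$, with ties broken at random. Let $\mathcal B_{k+1}$ be the smallest box containing $\mathcal B_k$ and the sets $x_{k+1,t}+\prod_i[-\Delta_i,\Delta_i]$, $1\le t\le m$. Increase $k$ by 1 and return to Step 1.

**Assumption 1.** *With probability 1, $\bar G_k(x)\to g(x)$ for every $x\in\mathcal V_\infty$.*

This holds if each stream obeys the strong law and $N_k(x)\to\infty$ for each visited $x$. These are the conditions that Hong and Nelson use for bounded regions.

To measure the noise, fix a level $\theta>g(x_0)$ and a finite set $\Pi\subset\Theta$. Let $R_0(x)\supset R_1(x)\supset\cdots$ be nonrandom sets of positive integers such that $N_k(x)\in R_k(x)$ whenever $x\in\mathcal V_k$. If the SAR guarantees $N_k(x)\ge r_k$ for a nondecreasing sequence $r_k$, the default choice is $R_k(x)=\{r:r\ge r_k\}$. Define the nonincreasing sequence
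$$q_k=\sup_{x\in\Theta\setminus\Pi}\mathrm P\{\bar G(x,r)<\theta\text{ for some }r\in R_k(x)\}, \tag{3}$$
where an empty supremum is 0.

Let $\partial\Theta$ be the set of feasible points at distance 1 from an infeasible integer point. We say that $\Theta$ has a *thin boundary* if, for some $\gamma\in(0,1)$,
$$|\partial\Theta\cap[-s,s]^d|=O(s^{d-\gamma})\quad\text{as }s\to\infty .$$
If every axis-parallel line meets $\Phi$ in a bounded number of intervals, this count is $O(s^{d-1})$. The boundary is therefore thin when $\Phi$ is convex, a finite union of convex sets, or defined by finitely many polynomial inequalities.

**Theorem 1.** *Suppose that Assumption 1 and one of the following conditions hold.*

(a) *$\Theta$ has a thin boundary and $k^{d-1}q_k\to0$.*

(b) *$k^{d-1}(\ln k)\,q_k\to0$.*

(c) *The streams of different solutions are mutually independent, and $q_k<1/(7m9^d)$ for some $k$.*

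*Then, with probability 1, $\mathcal V_\infty$ is finite and $\hat x_k\in\mathcal M$ for all sufficiently large $k$.*

**Remarks.** 1. To compare with (H1)–(H3), take $\theta=g(x_0)+\delta/2$ and a small $\epsilon\le\delta/2$. Suppose first that the sample sizes of visited solutions are nonrandom numbers $n_k(x)\ge r_k$. With $R_k(x)=\{n_j(x):j\ge k\}$, we get
$$q_k\le\sum_{j\ge k}\lambda(r_j,\epsilon)=o(k^{-d}).$$
Thus (b) holds, and Assumption 1 follows from the Borel–Cantelli lemma.

For a data-dependent SAR, the original proof applies (H1) at a random sample size. This is justified if $\lambda(r,\epsilon)$ bounds the probability of an error at some sample size at least $r$. Under that reading Assumption 1 again holds, and $q_k\le\lambda(r_k,\epsilon)=o(k^{-(d+1)})$. In both cases Theorem 1 contains the earlier theorem.

2. Only downward errors enter (3), so unbounded variances are allowed. The experiment in §6.3 of Hong and Nelson (2006) has $d=10$, $m=5$, $g(x)=\|x\|^2+1$, and normal noise with standard deviation $0.1g(x)$. It violates (H1). With i.i.d. observations and $\Pi=\{x:g(x)\le10\theta\}$, the maximal inequality used below gives $q_0\le e^{-40}<1/(35\cdot9^{10})$. Under independent simulation, COMPASS therefore converges on that problem even with first samples of size one, provided $N_k(x)\to\infty$ for each visited $x$.

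The next result translates Theorem 1 into sample sizes. We call the noise $\sigma$-sub-Gaussian if $\mathrm E\,e^{t(G_1(x)-g(x))}\le e^{\sigma^2t^2/2}$ for all $t$ and $x$.

**Corollary 1.** *Suppose that each stream is i.i.d. with mean $g(x)$ and that (H2) holds. Suppose that each visited $x$ has $N_k(x)\to\infty$ and $N_k(x)\ge r_k$, where $r_k$ is nondecreasing and may be constant. Then the conclusion of Theorem 1 holds in each of the following four cases.*

| Noise | Arbitrary dependence across solutions | Independent streams |
|---|---|---|
| Variance at most $\sigma^2$ | Thin boundary and $r_k/k^{d-1}\to\infty$ | $r_k>7m9^d\sigma^2/\delta^2$ for some $k$ |
| $\sigma$-sub-Gaussian | $\liminf r_k/\ln k>2(d-1)\sigma^2/\delta^2$ | $r_k>2\ln(7m9^d)\,\sigma^2/\delta^2$ for some $k$ |

*Proof.* The strong law gives Assumption 1. Let $\Pi$ be the finite set in (H2), and let $\theta=g(x_0)+\delta-\epsilon$ with $0<\epsilon<\delta$. The errors $\bar G(x,r)-g(x)$ form a reverse martingale in $r$. Doob's maximal inequality, applied to their squares or their exponentials, gives $q_k\le\sigma^2/(r_k\epsilon^2)$ or $q_k\le\exp(-r_k\epsilon^2/(2\sigma^2))$, respectively. Take $\epsilon$ close to $\delta$. The left column follows from (a) and (b), and the right column from (c). □

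## 4. Counting the Visited Solutions

Translate the problem so that $x_0=0$. List the distinct visited solutions as $y_0=x_0,y_1,y_2,\ldots$ in order of first appearance. If $y_i$ is first drawn in iteration $k+1$, its *parent* is $\hat x_k$, its *step* is $\ell_i=\|y_i-\hat x_k\|\ge1$, and its *scale* is $j_i=\lfloor\log_2\ell_i\rfloor$. By (2), every point of $\mathcal V_k$ is at distance at least $\ell_i$ from $y_i$. Also, $\hat x_k$ is the only point of $\mathcal V_k$ in $\mathcal C_k$.

Choose an integer $b\ge\max_i\Delta_i$ with $\mathcal B_0\subset[-b,b]^d$. Points of $\mathcal B_k$ have sup norm at most $b+\max_{v\in\mathcal V_k}\|v\|_\infty$. By induction,
$$\|y_i\|_\infty\le bi\qquad\text{and}\qquad\mathcal V_k\subset[-bk,bk]^d. \tag{4}$$
Put $L_n=2bn\sqrt d$ and $J_n=\lfloor\log_2L_n\rfloor$. These bound the steps and scales of $y_1,\ldots,y_n$, and also those of all solutions found in the first $n$ iterations.

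We need three deterministic lemmas, whose proofs are in the appendix. The first limits what the search can do from one place at one scale.

**Lemma 1.** *Fix $j\ge0$ and a closed ball of radius $2^{j+1}$. At most $9^d$ iterations draw a new solution of scale $j$ whose parent lies in this ball.*

The second bounds all the steps in terms of the steps that led to parents.

**Lemma 2.** *Suppose that $y_1,\ldots,y_n$ exist. Let $P_n$ be the set of $i\ge1$ such that $y_i$ is the parent of one of them. Then*
$$n\le m9^d\Big(J_n+1+\sum_{i\in P_n}(j_i+2)\Big), \tag{5}$$
$$\sum_{i=1}^n\sqrt{\ell_i}\le7m9^d\Big(\sqrt{L_n}+\sum_{i\in P_n}\sqrt{\ell_i}\Big). \tag{6}$$

The third says that a long cell contains many integer points, however narrow it is.

**Lemma 3.** *Let $h$ be a positive integer, and suppose that every integer point within sup distance $h$ of $\hat x_k$ is feasible. Then, for every $y\in\mathcal C_k$,*
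$$|\mathcal C_k\setminus\{\hat x_k\}|\ge\min\Big\{h,\Big\lfloor\frac{\|y-\hat x_k\|}{4d^{3/2}}\Big\rfloor\Big\}.$$

Let $\mathcal F_k$ be generated by all the streams together with the history of the algorithm through iteration $k$. Given $\mathcal F_k$, the next draws are uniform on $\mathcal C_k$. Below, $C$ denotes constants that do not depend on $n$.

**Proof of Theorem 1.** We first show that finiteness of $\mathcal V_\infty$ implies convergence. If $\mathcal V_\infty$ is finite, then $\sup_k|\mathcal C_k|<\infty$. By the conditional Borel–Cantelli lemma, almost surely on this event every point that lies in infinitely many $\mathcal C_k$ is drawn.

Suppose that $\hat x_k=x$ infinitely often. Then $x$ is drawn, so $\mathcal B_k$ eventually contains its neighbors. A neighbor that was never visited would lie in $\mathcal C_k$ infinitely often, which is impossible. Thus all neighbors of $x$ are in $\mathcal V_\infty$. By Assumption 1, $x$ minimizes $g$ over $\mathcal V_\infty$, so $x\in\mathcal M$. Since $\mathcal V_\infty$ is finite, $\hat x_k$ is such a point for all large $k$.

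It remains to prove finiteness. Put $\kappa(x)=\lceil\|x\|_\infty/b\rceil$. By (4), $x\in\mathcal V_k$ implies $k\ge\kappa(x)$. For an integer $K\ge1$, define
$$S=\Pi\cup\{x\in\Theta:\kappa(x)\le K\},$$
$$I=S\cup\{x\in\Theta:\bar G(x,r)<\theta\text{ for some }r\in R_{\kappa(x)}(x)\}.$$
The set $S$ is finite and nonrandom. For $x\notin S$, the event $\{x\in I\}$ depends only on the stream of $x$ and has probability at most $q_{\kappa(x)}$. Hence $I_n=I\cap[-bn,bn]^d$ satisfies
$$\mathrm E|I_n|\le|S|+C\sum_{k=1}^nk^{d-1}q_k. \tag{7}$$

Let $A_K$ be the event that $\bar G_k(x_0)<\theta$ for all $k\ge K$. On $A_K$, every $\hat x_k$ belongs to $I$. For $k\le K$ this follows from (4). For $k>K$ it follows from $\bar G_k(\hat x_k)\le\bar G_k(x_0)<\theta$ and $k\ge\kappa(\hat x_k)$.

Assumption 1 gives $\mathrm P(A_K)\to1$. It therefore suffices to show that $E_K=A_K\cap\{|\mathcal V_\infty|=\infty\}$ has probability 0 for all large $K$.

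*Case (b).* On $E_K$, inequality (5) gives
$$n\le m9^d(J_n+2)(1+|I_n|)\quad\text{for all }n.$$
By (7), $\mathrm E|I_n|=o(n/\ln n)$. Markov's inequality now gives $\mathrm P(E_K)=0$.

*Case (a).* Here (7) gives only $\mathrm E|I_n|=o(n)$, so we must show that points of $I$ are seldom reached by long steps. Let $Z_n$ be the sum of $j_i+2$ over those $1\le i\le n$ for which $y_i$ exists and both $y_i$ and its parent lie in $I$. On $E_K$, inequality (5) gives
$$n\le m9^d(J_n+1+Z_n). \tag{8}$$

Set $h=\lceil(\ln n)^7\rceil$. Call a feasible point *exposed* if some infeasible integer point lies within sup distance $h$ of it. An exposed point is within sup distance $h$ of $\partial\Theta$, as one sees by following a shortest lattice path to the infeasible point.

By the thin-boundary condition, at most $Ch^{2d}2^{u(d-\gamma)}$ exposed points have $2^u\le\kappa(x)<2^{u+1}$. Each of them outside $S$ lies in $I$ with probability at most $C2^{-u(d-1)}$. Summing over $2^u\le n$ gives
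$$\mathrm E\,|\{x\in I_n:x\text{ is exposed}\}|\le Ch^{2d}n^{1-\gamma}. \tag{9}$$

Fix $j_0\ge1$ such that $\lfloor2^j/(4d^{3/2})\rfloor\ge j^6$ for all $j\ge j_0$, and take $n$ so large that $h\ge J_n^6$. Write
$$\tau=\sum_{j\ge j_0}\frac{j+2}{j^3},\qquad\mathcal C_k^j=\{x\in\mathcal C_k:2^j\le\|x-\hat x_k\|<2^{j+1}\}.$$
Each term of $Z_n$ comes from a draw in some $\mathcal C_k^j$ with $j\le J_n$ and $|\mathcal V_k|\le n$. It belongs to at least one of four groups.

(i) *Terms with $j<j_0$.* Their total is at most $(j_0+2)|I_n|$, which has expectation $o(n)$.

(ii) *Terms with an exposed parent.* By Lemma 1, one parent accounts for at most $m9^d(J_n+1)$ terms. Each term is at most $J_n+2$. By (9), the expected total is $o(n)$.

(iii) *Terms with $j\ge j_0$ and $|\mathcal C_k^j|\ge j^3$.* Fix $x$ and $j$, and consider the $\mathcal F_k$-measurable event $D_k=\{x\in\mathcal C_k^j,\ |\mathcal C_k^j|\ge j^3\}$. On $D_k$,
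$$\mathrm P\{x\text{ is drawn in iteration }k+1\mid\mathcal F_k\}\le\frac m{|\mathcal C_k|}\le\frac m{j^3}\,\mathrm P\{x_{k+1,1}\in\mathcal C_k^j\mid\mathcal F_k\}.$$
By Lemma 1, applied to the ball centered at $x$, the event $D_k\cap\{x_{k+1,1}\in\mathcal C_k^j\}$ occurs for at most $9^d$ values of $k$. Summing over $k$ shows that, given the streams, $x$ is drawn in this way with probability at most $m9^dj^{-3}$. The set $I_n$ is determined by the streams. The expected total of this group is therefore at most $m9^d\tau\,\mathrm E|I_n|=o(n)$.

(iv) *Terms with $j\ge j_0$, an unexposed parent, and $0<|\mathcal C_k^j|<j^3$.* These conditions are $\mathcal F_k$-measurable. Under them, Lemma 3 gives $|\mathcal C_k\setminus\{\hat x_k\}|\ge j^6$. The conditional expected number of draws in $\mathcal C_k^j$ is then
$$\frac{m|\mathcal C_k^j|}{|\mathcal C_k|}\le\frac m{j^3}\,\mathrm P\{x_{k+1,1}\ne\hat x_k\mid\mathcal F_k\}.$$
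At most $n$ values of $k$ have both $|\mathcal V_k|\le n$ and $x_{k+1,1}\ne\hat x_k$, because each such draw enlarges the visited set. Summing over $k$ and $j$ bounds the expected total of this group by $m\tau n$.

Altogether, $\mathrm EZ_n\le m\tau n+o(n)$. By (8) and Markov's inequality, $\mathrm P(E_K)\le m^29^d\tau$. Letting $j_0\to\infty$ gives $\mathrm P(E_K)=0$.

*Case (c).* Put $c_1=7m9^d$, and take $K$ so large that $c_1q_K<1$. Call an index $i\ge1$ *regular* if $y_i$ exists and the parents of $y_1,\ldots,y_i$ all lie in $I$. The regular indices form an initial segment. Let $w_i=\sqrt{\ell_i}$ for regular $i$, let $w_i=0$ otherwise, and put $W_n=\sum_{i\le n}w_i$. Applying (6) at the last regular index not exceeding $n$, if there is one, gives
$$W_n\le c_1\Big((1+|S|)\sqrt{L_n}+\sum_{i\le n}w_i\mathbf 1\{y_i\in I\setminus S\}\Big). \tag{10}$$

Fix $x\notin S$. The algorithm does not read the stream of $x$ before drawing $x$. Moreover, whether an earlier solution lies in $I$ depends only on that solution's own stream. Thus $w_i\mathbf 1\{y_i=x\}$ is a function of the algorithm's random numbers and the streams of solutions other than $x$. It is independent of $\{x\in I\}$, an event of probability at most $q_K$.

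Summing over $x$ and $i$ in (10) yields
$$\mathrm EW_n\le c_1(1+|S|)\sqrt{L_n}+c_1q_K\,\mathrm EW_n.$$
Since $W_n$ is bounded and $c_1q_K<1$, it follows that $\mathrm EW_n\le C\sqrt n$. On $E_K$ every index is regular, so $W_n\ge n$. Hence $\mathrm P(E_K)\le C/\sqrt n$ for all $n$, and $\mathrm P(E_K)=0$. □

## 5. Examples of Nonconvergence

Both examples use
$$g(x)=1-2^{-\|x\|_1},\qquad x_0=0,\qquad\mathcal B_0\supset[-1,1]^d,$$
with any $m$ and $\Delta_i$, and the equal SAR $N_k(x)=r_k$. In both, $\mathcal M=\{0\}$ and (H2) holds with any $\delta<1$.

Every unvisited neighbor of $\hat x_k$ now lies in $\mathcal C_k$. If there is such a neighbor, then $x_{k+1,1}$ is new with conditional probability at least $1/2$. We use the following standard Chernoff bound, which is proved in the appendix for completeness.

**Lemma 4.** *Let $(\mathcal F_t)$ be a filtration and let $0<p\le1$. For $1\le t\le k$, let $U'_t\subset U_t$ be events in $\mathcal F_t$ with $\mathrm P(U'_t\mid\mathcal F_{t-1})\ge p\,\mathrm P(U_t\mid\mathcal F_{t-1})$. Let $X$ and $X'$ count the $U_t$ and the $U'_t$ that occur. Then, for $u>0$,*
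$$\mathrm P\{X\ge u,\ X'<pu/2\mid\mathcal F_0\}\le e^{-pu/8}.$$

### 5.1. Sharpness of the Rate

**Theorem 2.** *Let $\Theta=\mathbb Z^d$ with $d\ge1$, let $c>0$, and let $r_k$ be any strictly increasing sequence of positive integers. There are streams such that $\mathrm EG_i(x)=g(x)$, $\bar G(x,r)\to g(x)$ as $r\to\infty$, and*
$$\sup_x\mathrm P\{\bar G(x,r)\ne g(x)\text{ for some }r\ge r_k\}\le ck^{-(d-1)}\quad\text{for all }k\ge1, \tag{11}$$
*but $\|\hat x_k\|\to\infty$ with positive probability.*

With $\Pi=\{0\}$ and $\theta=1/4$, inequality (11) gives $k^{d-1}q_k\le c$. So the limit 0 in Theorem 1(a) cannot be replaced by any positive upper bound.

*Proof.* Generate a path from $z_0=0$ by setting $z_{n+1}=z_n+e_i$ with probability $(z_n^{(i)}+1)/(n+d)$, where $e_i$ is the $i$th unit vector. This is Pólya's urn. The point $z_n$ is uniform on the $\binom{n+d-1}{d-1}$ nonnegative integer vectors with coordinate sum $n$. Independently, let $\xi$ equal $1$ and $-1$ with probability $\eta$ each, and $0$ otherwise.

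For a large integer $A$, define
$$\bar G(x,r)=\begin{cases}(1-2\xi)g(x)&\text{if }x=z_n\text{ and }r\le r_{A(n+1)}\text{ for some }n,\\ g(x)&\text{otherwise.}\end{cases}$$
The corresponding observations $G_r(x)=r\bar G(x,r)-(r-1)\bar G(x,r-1)$ are unbiased, and their averages eventually equal $g(x)$.

If $\|x\|_1=n$, an error at some $r\ge r_k$ requires $k\le A(n+1)$. Its probability is then at most
$$2\eta\,(d-1)!\,(n+1)^{-(d-1)}\le2\eta\,(d-1)!\,(A/k)^{d-1}.$$
Once $A$ is chosen, a small $\eta>0$ gives (11).

Condition on the path and on $\xi=1$. Let $n_k$ be the largest $n$ with $z_n\in\mathcal V_k$. Call iteration $k$ *on time* if $k\le A(n_k+1)$. At such an iteration, $z_{n_k}$ has sample mean $-g(z_{n_k})$ and is the unique sample best. Its neighbor $z_{n_k+1}$ is unvisited, so the first draw of the next iteration is new with probability at least $1/2$.

Suppose that $k$ is the first iteration that is not on time. Then $k>A$ and $n_k<k/A$. The points $\hat x_0,\ldots,\hat x_{k-1}$ lie on the path $z_0,\ldots,z_{n_k}$, which can be covered by at most $1+n_k2^{-j-1}$ balls of radius $2^{j+1}$. By Lemma 1, the number of iterations among $1,\ldots,k$ that draw a new solution is at most
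$$9^d(J_k+1+k/A).$$
For large $A$, this is less than $k/4$ for every $k>A$.

Apply Lemma 4 with $p=1/2$ and $u=k$. Take $U_t$ to be the event that iteration $t-1$ is on time, and $U'_t=U_t\cap\{x_{t,1}\notin\mathcal V_{t-1}\}$. It shows that $k$ is the first late iteration with probability at most $e^{-k/16}$.

Choose $A$ so that also $\sum_{k>A}e^{-k/16}<1$. With positive probability every iteration is on time, and then $\|\hat x_k\|_1=n_k\ge k/A-1$. □

### 5.2. Common Random Numbers vs. Independent Simulation

The observations in Theorem 2 are not i.i.d. We next show that a growth condition is needed even for i.i.d. normal replications.

Let $d=3$ and $\Phi=[0,\infty)^2\times[0,1]$. Partition $\Theta$ into the *lines*
$$\{(t,j,0):t=0,1,\ldots\}\quad\text{and}\quad\{(j,t,1):t=0,1,\ldots\},\qquad j=0,1,\ldots,$$
and let $\Lambda(x)$ be the line containing $x$. With independent standard normal variables $\xi_{i,\Lambda}$, set
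$$G_i(x)=g(x)\,(1+\xi_{i,\Lambda(x)}). \tag{12}$$
The replications are i.i.d., all variances are at most 1, and solutions on the same line share their random numbers.

**Theorem 3.** *For the problem (12), suppose that $r_k\uparrow\infty$ and $\limsup r_k/\ln k<1/2$. Then $\|\hat x_k\|\to\infty$ with positive probability.*

By Corollary 1, COMPASS converges on this problem if $\liminf r_k/\ln k>4$. If the same output distributions are simulated independently, it converges for every $r_k\uparrow\infty$.

*Proof.* Call a line $\Lambda$ *negative at $k$* if $1+r_k^{-1}\sum_{i\le r_k}\xi_{i,\Lambda}<0$. We discard the null event that one of these quantities is zero. Call iteration $k$ *active* if $\mathcal V_k$ meets a line that is negative at $k$.

At an active iteration, $\hat x_k$ lies on a negative line. Indeed, either some visited solution has a negative sample mean, or the origin lies on a negative line and is the unique sample best. Sample means decrease outward along a negative line, so the point following $\hat x_k$ on its line is unvisited. Hence $x_{k+1,1}$ is new with probability at least $1/2$.

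Fix a large $k$ and put $n=\lfloor k^{1/4}\rfloor$. Let $D_k$ be the event that iterations $0,\ldots,k-1$ are active but $\mathcal V_k$ meets at most $n$ lines. We first show that $D_k$ is unlikely.

The *twin* of a solution is the neighbor obtained by changing its third coordinate. Put $s=16bn$. For $1\le t\le k$, let $U_t$ be the event that $0<\|x_{t,1}-\hat x_{t-1}\|<s$ and the twin of $\hat x_{t-1}$ lies on a line not met by $\mathcal V_{t-1}$. Let $U'_t$ be the event that, in addition, $x_{t,1}$ is this twin. At most $8s^2$ feasible points lie at distance less than $s$ from $\hat x_{t-1}$. So Lemma 4 applies with $p=1/(8s^2)$, and $pk\ge\sqrt k/(2048b^2)$.

On $D_k$, a new draw $x_{t,1}$ with $t\le k$ can fail to produce $U_t$ in two ways.

- Its step is at least $s$. Such draws are at mutual distance at least $s$ and lie on at most $n$ segments of length $bk$. There are at most $n+k/16$ of them.
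- The twin of its parent lies on a line already met. A solution is determined by its own line and its twin's line, so there are at most $n^2$ such parents. By Lemma 1, they account for at most $9^3n^2(J_k+1)$ iterations.

For large $k$ these two counts total at most $k/8$, and $n<pk/16$. Each occurrence of $U'_t$ adds a line, so on $D_k$ there are at most $n$ occurrences.

Thus, on $D_k$, either fewer than $k/4$ of the draws $x_{t,1}$ are new, or $U_t$ occurs at least $k/8$ times while $U'_t$ occurs fewer than $pk/16$ times. Two applications of Lemma 4 give, for all $k$ beyond a nonrandom threshold,
$$\mathrm P(D_k\mid\mathcal F_0)\le e^{-k/16}+e^{-pk/64}. \tag{13}$$

Next, order the lines by first visit, beginning with $\Lambda(0)$. Let $D'_k$ be the event that at least $n+1$ lines are eventually visited and none of lines $2,\ldots,n+1$ is negative at $k$. The algorithm reaches a line without reading its variables. As in Case (c) of Theorem 1, those variables are independent of the history up to that draw and of all variables of the earlier lines. Therefore, conditionally on the variables of $\Lambda(0)$, the probability of $D'_k$ is at most
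$$(1-\pi_k)^n,\qquad\pi_k=\mathrm P\{N(0,1)>\sqrt{r_k}\}. \tag{14}$$
The hypothesis on $r_k$ gives $\pi_k\ge k^{-a}$ for some $a<1/4$ and all large $k$. Hence the bounds (13) and (14) are summable. Choose $k_0$ so that their total over $k>k_0$ is less than 1.

Condition on the event that $\Lambda(0)$ is negative at every $k\le k_0$, which has positive probability. Iterations $0,\ldots,k_0$ are then active. If $k>k_0$ is the first inactive iteration, then $D_k$ or $D'_k$ occurs. So all iterations are active with positive probability.

On that event, $\hat x_k$ always lies on a negative line. By the strong law, each line is negative at only finitely many $k$. Hence $\hat x_k$ eventually leaves every finite set. □

## 6. Conclusions

The simulation effort that COMPASS needs on an unbounded region depends on how the outputs at different solutions are coupled. Given consistent sample means, an error probability $q_k=o(k^{-(d-1)})$ suffices under arbitrary dependence on regions with a thin boundary, and this rate cannot be improved. Under independent simulation, a small constant error probability suffices on every region. With i.i.d. normal replications, using CRN can raise the required first-sample size from a constant to order $\ln k$.

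Three questions remain open. We do not know whether the logarithm in Theorem 1(b) is needed for irregular regions. We have not determined the best constant in Theorem 1(c). Finally, Theorem 2 shows sharpness in terms of error probabilities, but it does not show that sample sizes of order $k^{d-1}$ are necessary for i.i.d. observations with bounded variance.

## Appendix

**Proof of Lemma 1.** Select one such solution from each such iteration. By (2), the selected points are at mutual distance at least $2^j$. They lie within $2^{j+2}$ of the center of the given ball. The open balls of radius $2^{j-1}$ around them are disjoint and lie in a ball of radius $9\cdot2^{j-1}$. Comparing volumes proves the claim. □

**Proof of Lemma 2.** Joining each $y_i$, $i\in P_n$, to its parent gives a tree rooted at $y_0$. Its vertices include the parents of all of $y_1,\ldots,y_n$. Fix $s>0$, and give the edge above $y_i$ the weight $\min\{1,\ell_i/s\}$. Two vertices joined by a path of weight less than 1 are at distance less than $s$.

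We cover the vertices by balls of radius $s$. For a nonroot vertex $v$, let $H(v)$ be the largest weight of a downward path that begins with the edge from the parent of $v$ to $v$. If $H(v)<1$ for all $v$, one ball at the root covers every vertex. Otherwise, choose $v$ with $H(v)\ge1$ whose children all have $H<1$. The ball at $v$ covers $v$ and its descendants, and deleting them removes weight at least 1. Repeating this step gives a cover by at most $1+\sum_{i\in P_n}\min\{1,\ell_i/s\}$ balls.

Take $s=2^{j+1}$. Since an iteration has $m$ draws, Lemma 1 gives
$$|\{1\le i\le n:j_i=j\}|\le m9^d\Big(1+\sum_{i\in P_n}\min\{1,\ell_i2^{-j-1}\}\Big). \tag{15}$$
Summing over $0\le j\le J_n$ proves (5), because $\sum_{j\ge0}\min\{1,\ell_i2^{-j-1}\}\le j_i+2$.

For (6), multiply (15) by $2^{(j+1)/2}$ before summing. Then use $\sum_{j=0}^{J_n}2^{(j+1)/2}\le7\sqrt{L_n}$ and
$$\sum_{j\ge0}2^{(j+1)/2}\min\{1,\ell2^{-j-1}\}\le\frac{2\sqrt\ell}{1-2^{-1/2}}\le7\sqrt\ell .\qquad\square$$

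**Proof of Lemma 3.** Move the origin to $\hat x_k$. The distance constraints in (2) become $2\langle x,v\rangle\le\|v\|^2$ for $v\in\mathcal V_k$.

Let $u$ be a positive integer not exceeding the stated minimum, and put $t=u/\|y\|_\infty\le1/(4d)$. Let $z$ be obtained by rounding each coordinate of $ty$ to a nearest integer. Then $\|z\|_\infty=u\le h$, so $z$ is feasible. Each coordinate of $z$ lies between 0 and the corresponding coordinate of $y$, so $z\in\mathcal B_k$.

For $v\in\mathcal V_k$, the constraint on $y$ and the bound $\|z-ty\|_\infty\le1/2$ give
$$2\langle z,v\rangle\le t\|v\|^2+\|v\|_1. \tag{16}$$
If $\|v\|^2\ge4d$, then $\|v\|_1\le\sqrt d\,\|v\|\le\|v\|^2/2$, so the right side of (16) is at most $\|v\|^2$.

If $\|v\|^2<4d$, then $t\|v\|^2<1$. Also $\|v\|_1\le\|v\|^2$, because $v$ is an integer vector. Hence $2\langle z,v\rangle<\|v\|^2+1$. Both sides are integers, so $2\langle z,v\rangle\le\|v\|^2$.

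Thus $z\in\mathcal C_k\setminus\{0\}$, and different values of $u$ give different points. □

**Proof of Lemma 4.** Let $X_t$ and $X'_t$ be the counts through time $t$. By hypothesis, $2^{-X'_t}(1-p/2)^{-X_t}$ is a nonnegative supermartingale with initial value 1. Markov's inequality bounds the stated probability by
$$2^{pu/2}(1-p/2)^u\le e^{-pu(1-\ln2)/2}\le e^{-pu/8}.\qquad\square$$
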